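\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{A Sharp Curvature Threshold for the Damped Quasi Newton Method\\ in Robust Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much nonconvexity is tolerated by the quasi Newton method of Kumar, Mahato, Ansary and Ghosh, which keeps one damped BFGS matrix for each objective and each scenario. We work near a nondegenerate local Pareto point at which one scenario function is strongly concave and the others are strongly convex. The answer depends on the ratio of negative to positive weighted curvature in tangent directions. If this ratio is always below $1/\sqrt5$, we prove local R-linear convergence without assuming bounded matrices. The constant is sharp. If the ratio lies between $5^{-1/2}$ and $5^{-1/4}$ in some direction, and the tangent space has dimension at least two, then an open set of runs, starting arbitrarily near the solution, converges to noncritical points and passes the stopping tests. For two explicit quadratics in three variables and identity initial matrices, such starting points have density one at the solution. If the line search starts at $1/2$ instead of $1$, arbitrarily weak concavity can cause the failure.
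\end{abstract}

\section{Introduction}
A multiobjective optimization problem asks for points at which none of several functions can be lowered without raising another. Descent methods that find such Pareto points without preassigned weights go back to Fliege and Svaiter (2000). They include the Newton method of Fliege et al.\ (2009) and the quasi Newton methods of Qu et al.\ (2011) and Povalej (2014).

Suppose now that the objectives $\zeta_j(x,\xi)$, $j=1,\dots,m$, depend on a scenario $\xi$ from a finite set $U$. The objective-wise worst case robust counterpart (Kuroiwa and Lee, 2012; Ehrgott et al., 2014) is
\begin{equation}
RC_1^*:\qquad \min_{x\in\R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_j(x)=\max_{\xi\in U}\zeta_j(x,\xi).
\end{equation}
Kumar et al.\ (2023) solve $RC_1^*$ with a separate quadratic model for each function $\zeta_j(\cdot,\xi)$. Each model is kept convex by the damped BFGS update of Powell (1978), with the customary constant $\gamma=0.2$. Their analysis assumes convexity. Many of their test problems are nonconvex, however, and it is for nonconvex problems that they report the main advantage over the weighted sum method.

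Damping each function separately has a consequence. A concave scenario function is damped at every iteration, even near a solution that satisfies all the usual second order conditions. We therefore ask: \emph{how much negative curvature can one scenario have before the method stops converging to solutions?}

We have not found this question in the literature. Powell (1985) observed that damping can make the matrices of sequential quadratic programming badly conditioned. Gao and Goldfarb (2018) note the lack of a global convergence proof for damped BFGS on nonconvex functions. The theory of separate updates by Griewank and Toint (1982) concerns convex element functions. Prudente and Souza (2024) prove convergence for nonconvex multiobjective problems with a different correction of the update, and Gupta et al.\ (2025) study another quasi Newton method for finite uncertainty sets. Chen and Yang (2026) point out that local results for methods with one matrix per objective usually require every Hessian to be positive definite, and they avoid this by using a single matrix. The counterexamples to undamped BFGS by Dai (2002), Mascarenhas (2014) and Diao (2026) fit an objective to a prescribed nonconvergent sequence. Asl and Overton (2021) prove convergence to nonoptimal points for scaled memoryless BFGS applied directly to a nonsmooth function.

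In this paper, we show that the damping constant itself sets the limit. For a tangent direction $v$ at a local Pareto point, let $\rho(v)$ be the negative curvature of the exceptional function divided by the positive curvature of the others, all weighted by their multipliers. Second order sufficiency says that $\rho(v)<1$. With unit trial steps, we prove the following.
\begin{itemize}
\item If the exceptional function is strongly concave and $\max\rho<\sqrt\gamma$, the method converges locally and R-linearly, whatever initial matrix that function is given (Theorem \ref{conv}).
\item If the tangent space has dimension at least two and $\rho$ takes a value in $(\gamma^{1/2},\gamma^{1/4})$, an open set of runs converges to noncritical points (Theorem \ref{fail}). This holds for every such problem.
\item If the tangent space is a plane on which $\rho$ is a constant in that interval, failure is typical. For exact initial Hessians of the convex functions and a generic initial matrix of the concave one, the failing starting points have density one at the solution (Theorem \ref{dens}).
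\end{itemize}

Informally, the mechanism is as follows. Let $B$ be the matrix of the concave function and $s$ the step. When $s^TBs\ll\|s\|^2$, an iteration multiplies $s^TBs$ by about $\gamma$ and hardly changes $Bs$. The steps shrink by the factor $\rho$, so this regime sustains itself if $\gamma<\rho^2$. Then $B$ grows without bound, and $Bs$ tends to a nonzero vector that cancels the true gradient in the subproblem.

Section \ref{s2} recalls the algorithm and states our assumptions. Subsections \ref{ss1}--\ref{ss3} examine the subproblem, the line search and the update. The three theorems are proved in Subsections \ref{ss4}--\ref{ss6}, and Subsection \ref{ss7} gives examples. Section \ref{s4} concludes the paper.

\section{Preliminaries}\label{s2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_R=(z^TRz)^{1/2}$ for $R\succeq0$. For a pair $\iota=(j,\xi)$, put $\zeta_\iota=\zeta_j(\cdot,\xi)$ and $c_\iota=\zeta_\iota-F_j\le0$. The pair is \emph{active} at $x$ if $c_\iota(x)=0$. Every $\zeta_\iota$ is assumed to have a locally Lipschitz Hessian.

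\begin{dfn}
A point $x$ is \emph{critical} for $RC_1^*$ if no vector $v$ satisfies $\nabla\zeta_\iota(x)^Tv<0$ for all active $\iota$.
\end{dfn}
At a noncritical point, all the $F_j$ can be decreased at once.

Let $\gamma\in(0,1)$. The damped BFGS update of $H\succ0$ with the pair $(s,y)$ is
\begin{equation}\label{bfgs}
H_+=H-\frac{Hss^TH}{s^THs}+\frac{\eta\eta^T}{s^T\eta},\qquad \eta=\sigma y+(1-\sigma)Hs.
\end{equation}
Here $\sigma=1$ if $s^Ty\ge\gamma s^THs$, and $\sigma=(1-\gamma)s^THs/(s^THs-s^Ty)$ otherwise. The result is positive definite, and it does not change when $s$ and $y$ are scaled by a common factor.

\begin{alg}[Kumar et al., 2023]\label{algo}\leavevmode
\begin{enumerate}[{Step} 1]
\item Choose $\beta,\gamma\in(0,1)$, a trial step $\alpha\in\{1,\frac12\}$, a point $x^0$ and matrices $H^0_\iota\succ0$. Set $k=0$.
\item Let $s^k$ be the minimizer and $\vartheta_k$ the minimum of $\max_\iota\Theta_\iota(s)$, where
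\[
\Theta_\iota(s)=c_\iota(x^k)+\nabla\zeta_\iota(x^k)^Ts+\tfrac12s^TH^k_\iota s .
\]
Stop if $s^k=0$.
\item Take the largest $\alpha_k\in\{\alpha,\alpha/2,\dots\}$ with $F_j(x^k+\alpha_ks^k)\le F_j(x^k)+\beta\alpha_k\vartheta_k$ for all $j$.
\item Put $x^{k+1}=x^k+\alpha_ks^k$. Update each $H_\iota^k$ by \eqref{bfgs} with $s=s^k$ and $y=(\nabla\zeta_\iota(x^{k+1})-\nabla\zeta_\iota(x^k))/\alpha_k$. Increase $k$ and return to Step 2.
\end{enumerate}
\end{alg}
Kumar et al.\ take $\gamma=1/5$ and stop when $\|s^k\|$ or $|\vartheta_k|$ is below a tolerance. Their algorithm is printed with $\alpha=1/2$, while their rate analysis and worked example use unit steps. We treat both choices.

Throughout, $x^*$ is a point whose active set $\cA$ has at least two elements and which satisfies the following conditions.
\begin{enumerate}[({A}1)]
\item The gradients $\nabla\zeta_\iota(x^*)$, $\iota\in\cA$, are affinely independent, and $\sum_{\iota\in\cA}\lambda^*_\iota\nabla\zeta_\iota(x^*)=0$ for positive numbers $\lambda_\iota^*$ with sum one.
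\item There is a pair in $\cA$, labelled $0$, such that $\nabla^2\zeta_\iota(x^*)\succ0$ for all pairs $\iota\ne0$.
\item The matrix $A-C$ is positive definite on the tangent space $T=\{v:\nabla\zeta_\iota(x^*)^Tv=0,\ \iota\in\cA\}$, where
\[
A=\sum_{\iota\in\cA\setminus\{0\}}\frac{\lambda_\iota^*}{\lambda_0^*}\nabla^2\zeta_\iota(x^*),\qquad C=-\nabla^2\zeta_0(x^*).
\]
\end{enumerate}
By the standard second order sufficient condition, $x^*$ is a strict local minimizer of $\max_j(F_j(x)-F_j(x^*))$. It is therefore a strict local Pareto point. \emph{When $\alpha=1/2$, we also assume that $|\cA|=m$}, that is, each objective has a single active scenario.

Let $G=G(x)$ have the columns $\nabla\zeta_\iota(x)$, $\iota\in\cA\setminus\{0\}$, and put $T(x)=\ker G(x)^T$. By (A1), every linear relation among the active gradients is a multiple of $\lambda^*$. Hence $G(x^*)$ has full column rank and $T(x^*)=T$. Let $\Pi$ be the orthogonal projector onto $T$, let $d=\dim T$, and for $0\ne v\in T$ put
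\begin{equation}
\rho(v)=\frac{v^TCv}{v^TAv}<1,\qquad \theta(v)=1-\alpha+\alpha\rho(v).
\end{equation}
Let $\rho^*$ be the maximum of $\rho$, with $\rho^*=0$ if $d=0$.

\begin{dfn}
A run of Algorithm \ref{algo} \emph{stalls} if it is infinite, $\alpha_k=\alpha$ for all $k$, $s^k\to0$, $\vartheta_k\to0$, and $x^k$ converges to a noncritical point.
\end{dfn}
A stalling run passes both stopping tests for every positive tolerance.

A \emph{state} is a point $x$ together with the matrices $H_\iota$. We usually omit $k$, and mark the next and previous states by $+$ and $-$. The letters $y,\eta,\sigma$ will refer to $\zeta_0$, and
\[
B=H_0,\quad p=Bs,\quad t=s^TBs,\quad a=-s^Ty,\quad Q=\|s\|_A^2+t,\quad c=\max_{\iota\in\cA}|c_\iota(x)|.
\]
If $a>0$, the update of $B$ is damped. With $\tau=1-\sigma$ we then have
\begin{equation}\label{damp}
\tau=\frac{\gamma t+a}{t+a}\in(\gamma,1),\qquad \frac\sigma\tau=\frac{(1-\gamma)t}{\gamma t+a},\qquad s^TB_+s=\gamma t,\qquad \tau p=B_+s-\sigma y .
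\end{equation}
The number $\delta>0$ is always sufficiently small. Constants $K$, and those implied by $O(\cdot)$, may depend on the problem and on parameters declared fixed. Unless we say otherwise, they do not depend on $B$, $\delta$ or $k$.

The matrices of the convex functions are controlled by a standard argument (compare Rodomanov and Nesterov, 2022).

\begin{lem}\label{bd}
Let $\iota\ne0$. If $\|H^0_\iota-\nabla^2\zeta_\iota(x^*)\|+\|x^0-x^*\|+\sum_{l<k}\|s^l\|\le\delta$, then $\|H_\iota^k-\nabla^2\zeta_\iota(x^*)\|=O(\delta)$.
\end{lem}
\begin{proof}
Let $E$ be the mean Hessian of $\zeta_\iota$ on $[x,x_+]$. An undamped update gives
\[
\|z\|_{H_+}^2=\min_{\omega\in\R}\|z-\omega s\|_H^2+(z^TEs)^2/s^TEs,
\]
and the same identity holds with $E$ in place of both $H$ and $H_+$. So bounds $e^{-r}E\preceq H\preceq e^rE$ pass to $H_+$. Replacing $E$ by $E_+$ increases $r$ by $O(\|s\|+\|s_+\|)$. By induction, $r$ remains $O(\delta)$ and no update is damped.
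\end{proof}

\section{The damped quasi Newton method with a nonconvex scenario}
The matrix $B$ may become unbounded, so we first derive estimates for one iteration that are uniform in $B$.

\subsection{The direction finding subproblem}\label{ss1}
For each state, fix a multiplier vector $\lambda$ of the subproblem in Step 2. It is nonnegative with sum one, it vanishes where $\Theta_\iota(s)<\vartheta$, and
\begin{equation}\label{kkt}
\sum_\iota\lambda_\iota(\nabla\zeta_\iota(x)+H_\iota s)=0,\qquad \vartheta=\sum_\iota\lambda_\iota\big(c_\iota(x)-\tfrac12s^TH_\iota s\big)\le0 .
\end{equation}
Call a state \emph{$\delta$-near} if $\|x-x^*\|$, $\sqrt Q$ and all $\|H_\iota-\nabla^2\zeta_\iota(x^*)\|$, $\iota\ne0$, are at most $\delta$. Call it \emph{$\delta$-regular} if moreover $\lambda_0\|p\|\le\delta$.

\begin{lem}\label{sub}
\begin{enumerate}[(i)]
\item If $\|x-x^*\|\le\delta$ and $\|H_\iota-\nabla^2\zeta_\iota(x^*)\|\le\delta$ for $\iota\ne0$, then $Q=O(\|x-x^*\|)$.
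\item In a $\delta$-near state, $\lambda$ vanishes outside $\cA$ and $\lambda_0\Pi p=O(\delta)$.
\item In a $\delta$-regular state, $\lambda=\lambda^*+O(\delta)$. With $\mu=(\lambda_\iota/\lambda_0)_{\iota\in\cA\setminus\{0\}}$,
\begin{align}
\nabla\zeta_0(x)+G\mu+As+p&=O(\delta\|s\|),\label{e1}\\
\nabla\zeta_\iota(x)^Ts&=\textstyle\sum_{\iota'}\lambda_{\iota'}c_{\iota'}(x)-c_\iota(x)+O(Q),\qquad\iota\in\cA.\label{e2}
\end{align}
In particular, $G^Ts=O(Q+c)$.
\end{enumerate}
\end{lem}
\begin{proof}
Item (i) follows from $0\ge\sum_{\cA}\lambda_\iota^*\Theta_\iota(s)\ge Q/K-K\|x-x^*\|(1+\|s\|)$.

In a $\delta$-near state, $\Theta_\iota(s)=O(\delta)$ for $\iota\in\cA$, while the other models are below a negative constant. So $\lambda$ vanishes outside $\cA$, and \eqref{kkt} gives
\[
\textstyle\sum_{\cA}\lambda_\iota\nabla\zeta_\iota(x^*)+\lambda_0p=O(\delta).
\]
Applying $\Pi$ proves (ii). In a $\delta$-regular state, this relation and affine independence give $\lambda=\lambda^*+O(\delta)$. Hence $\Theta_\iota(s)=\vartheta$ for all $\iota\in\cA$, and \eqref{e1} and \eqref{e2} follow from \eqref{kkt}.
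\end{proof}

\subsection{The Armijo line search and the next direction}\label{ss2}
Put $M=(1-\alpha)A+\alpha C$, so that $\theta(v)=v^TMv/v^TAv$.

\begin{lem}\label{step}
Fix $\kappa>0$. Suppose that a state is $\delta$-regular and $s^TCs\ge\kappa\|s\|^2>0$. Then the trial step $\alpha$ is accepted, $a\ge\kappa\|s\|^2/2$, $c_+=O(Q)$ and $Q_+=O(Q)$. The next state is $O(\delta)$-near. If it is also $O(\delta)$-regular, then
\begin{equation}\label{rec}
(A+B_+)s_++G_+(\mu_+-\mu)=p+Ms+O(\delta\sqrt Q),\qquad G_+^Ts_+=O(Q).
\end{equation}
\end{lem}
\begin{proof}
For $\iota\ne0$, the model has the correct curvature up to $O(\delta)$. For $\iota=0$, it overestimates the curvature along $s$. Since $\Theta_\iota$ is convex and $\Theta_\iota(0)\le0$, every pair $\iota=(j,\xi)$ satisfies
\[
\zeta_\iota(x+\alpha s)-F_j(x)\le\Theta_\iota(\alpha s)+O(\delta\|s\|^2)\le\alpha\vartheta+O(\delta\|s\|^2).
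\]
By \eqref{kkt}, $\vartheta\le-\|s\|^2/K$, so the step is accepted. The bound on $a$ follows from $y=-Cs+O(\delta\|s\|)$.

If $\alpha=1$, then $\zeta_\iota(x_+)-F_j(x)=\vartheta+O(Q)$ for all $\iota\in\cA$. Each $F_j(x_+)$ is attained in $\cA$, so $c_+=O(Q)$. If $\alpha=1/2$, then $c_+=0$ because $|\cA|=m$.

Taylor's formula and \eqref{e1} give
\begin{equation}\label{old}
\nabla\zeta_0(x_+)+G_+\mu=-p-Ms+O(\delta\|s\|).
\end{equation}
By \eqref{damp} and the Cauchy--Schwarz inequality for $B_+$, we have $p^Ts_+=O(\sqrt{QQ_+})$. Average the new models at $s_+$ with the old multipliers. Using \eqref{old} and Lemma \ref{bd}, we get
\[
0\ge\vartheta_+\ge Q_+/K-K\sqrt{QQ_+}-KQ .
\]
Hence $Q_+=O(Q)$, and the next state is $O(\delta)$-near. Finally, \eqref{rec} follows from \eqref{old} and Lemma \ref{sub}(iii) at the next state.
\end{proof}

\subsection{The damped BFGS update under negative curvature}\label{ss3}
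Determinants of the matrices are a classical tool for BFGS (Byrd and Nocedal, 1989). Here the useful determinant is that of the model Hessian minus the true Hessian.

\begin{lem}\label{det}
If $y=-Es$ with $E\succ0$, then $\det(E+B_+)\le(\tau^2/\gamma)\det(E+B)$.
\end{lem}
\begin{proof}
After a linear change of variables and a scaling of $s$, we may assume that $E=I$ and that $s$ is the first coordinate vector. Then $a=1$. Write
\[
B=\begin{pmatrix}t&v^T\\ v&S+vv^T/t\end{pmatrix},\qquad\text{so that}\qquad
\det(I+B)=\det(I+S)\Big(1+t+\frac{v^T(I+S)^{-1}v}{t}\Big).
\]
The update replaces $(t,v,S)$ by $(\gamma t,\tau v,S)$. The fraction is multiplied by $\tau^2/\gamma$, and $1+t$ is multiplied by $\tau\le\tau^2/\gamma$.
\end{proof}

To follow the large part of $B$, we use \emph{splittings} $B=R+V\Omega V^T$ with $R\succeq0$ and $\Omega\succ0$. Given a splitting, put
\begin{equation}
u=V^Ts,\qquad g=\frac{\sqrt t}{\|s\|},\qquad \chi=\frac{\|s\|_R}{\sqrt t},\qquad f=\frac{\|u\|}{\sqrt t}.
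\end{equation}
Since $t=\|s\|_R^2+u^T\Omega u$, we have $\chi\le1$ and $f^2\le\tr\Omega^{-1}$. The next lemma rests on a product form of the update, as in Brodlie et al.\ (1973).

\begin{lem}\label{split}
\begin{enumerate}[(i)]
\item Suppose that $a\ge\|s\|^2/K$, $\|y\|\le K\|s\|$, and $g$ is sufficiently small. Put $Z=I+\frac{1-\gamma}{\gamma t+a}sy^T$, so that $Zs=(\gamma/\tau)s$. Then $B_+$ has a splitting $(\tilde R,\tilde V,\tilde\Omega)$ with
\[
\tilde R=Z^T(R+Rss^TR/\bar t\,)Z,\qquad \tilde V=Z^T(V+Rsu^T/\bar t\,),\qquad \tilde\Omega^{-1}=\Omega^{-1}-uu^T/\bar t,
\]
where $\bar t/t$ lies between two positive constants, and $\tilde\Omega\preceq\Omega/\gamma$. With constants independent of the splitting,
\begin{equation}\label{tilde}
\begin{gathered}
\|z\|_{\tilde R}\le(1+O(\chi^2))\|Zz\|_R,\qquad \|Zz\|_R\le\|z\|_R+O(\chi g\|z\|),\\
\|\tilde V-V\|=O(fg+f\chi\|R\|^{1/2}).
\end{gathered}
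\end{equation}
\item If $W^T\tilde V=I$, then $B_+$ also has the splitting $(R',V',\Omega')$ with
\[
\Omega'=W^TB_+W=\tilde\Omega+W^T\tilde RW,\qquad V'=B_+W\Omega'^{-1}=\tilde V+(I-\tilde VW^T)\tilde RW\Omega'^{-1},
\]
and $\|z\|_{R'}\le\|z-W\tilde V^Tz\|_{\tilde R}$ for all $z$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) As $\sigma=O(g^2)$, the number $b=\tau^2/\gamma-1$ is close to $1/\gamma-1>0$. The matrix $B-pp^T/t$ annihilates $s$, so congruence by $Z$ does not change it. Also $Z^Tp=\eta/\tau$ by \eqref{damp}. Therefore
\[
B_+=Z^T\big(B+(b/t)pp^T\big)Z .
\]
Put $\bar t=t/b+u^T\Omega u$ and $\tilde\Omega=\Omega+(b/t)\Omega uu^T\Omega\preceq(1+b)\Omega$. The formula for $\tilde\Omega^{-1}$ is the Sherman--Morrison formula. Using $p=Rs+V\Omega u$ and $\tilde\Omega u=(b\bar t/t)\Omega u$, we obtain
\[
B+(b/t)pp^T=R+Rss^TR/\bar t+(V+Rsu^T/\bar t\,)\,\tilde\Omega\,(V+Rsu^T/\bar t\,)^T .
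\]
This is the stated splitting. The estimates follow from $Rss^TR\preceq\|s\|_R^2R$ and from the fact that $Zz-z$ is a multiple of $s$ of length $O(\|z\|)$.

(ii) The matrix $R'=B_+-V'\Omega'V'^T$ satisfies $z^TR'z=\min_v\|z-Wv\|_{B_+}^2\ge0$. Take $v=\tilde V^Tz$.
\end{proof}

\subsection{Convergence below the threshold}\label{ss4}

\begin{thm}\label{conv}
Let $\alpha=1$, $C\succ0$ and $\rho^*<\sqrt\gamma$. There is $\varepsilon>0$ such that every $B^0\succ0$ admits a neighborhood of $x^*$ with the following property. If $x^0$ lies in it and $\|H_\iota^0-\nabla^2\zeta_\iota(x^*)\|\le\varepsilon$ for $\iota\ne0$, then Algorithm \ref{algo} takes only unit steps, and it stops at, or converges R-linearly to, a strict local Pareto point of $RC_1^*$.
\end{thm}
\begin{proof}
Put $D=\det(C+B)/\det C\ge1$ and
\[
\Phi=D^{1+\omega}Q,
\]
where $\omega\in(0,1]$ is chosen below. Since $\|B\|=O(D)$, we have $Q\le\Phi$ and $\|p\|^2\le\|B\|t=O(\Phi)$.

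In a $\delta$-regular state, $y=-Es$ with a symmetric matrix $E=C+O(\delta)$. Moreover $\det(E+X)=(1+O(\delta))\det(C+X)$ uniformly in $X\succeq0$. Lemmas \ref{det} and \ref{step} thus give
\begin{equation}\label{crude}
D_+\le(1+O(\delta))(\tau^2/\gamma)D,\qquad \Phi_+=O(\Phi).
\end{equation}

Now take three consecutive $\delta$-regular states. By \eqref{rec}, both $s$ and $s_+$ are within $O(\delta\sqrt{Q_-})$ of $T$. Since $0\preceq C\preceq\rho^*A$ on $T$,
\[
s_+^TCs\le\rho^*\|s_+\|_A\|s\|_A+O(\delta Q_-).
\]
By \eqref{damp}, $\tau(p-y)=B_+s-y$, so $p+Cs=(B_++C)s/\tau+O(\delta\|s\|)$. Multiplying the first equation of \eqref{rec} by $s_+$, we find
\begin{align*}
Q_+&\le\tau^{-1}\big(\sqrt{t_+}\sqrt{\gamma t}+\rho^*\|s_+\|_A\|s\|_A\big)+O(\delta Q_-)\\
&\le\tfrac12Q_++\tfrac12\tau^{-2}\big(\gamma t+(\rho^*)^2\|s\|_A^2\big)+O(\delta Q_-).
\end{align*}
Put $q=\|s\|_A^2/Q$ and $\kappa_1=1-(\rho^*)^2/\gamma>0$. The last inequality implies
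\begin{equation}\label{energy}
Q_+\le(\gamma/\tau^2)\,e^{-\kappa_1q}\,Q+O(\delta Q_-).
\end{equation}
On the other hand, $\tau=\gamma+(1-\gamma)a/(t+a)=\gamma+O(q)$, so $\tau^2/\gamma\le\gamma e^{K_1q}$ for a constant $K_1\ge1$. Choose $\omega=\kappa_1/K_1$. Then \eqref{crude} and \eqref{energy} yield
\begin{equation}\label{lyap}
\Phi_+\le\gamma^\omega\Phi+K\delta\,\Phi_- .
\end{equation}

Fix $\bar\gamma\in(\gamma^\omega,1)$, and then $\delta$ with $\gamma^\omega\bar\gamma+K\delta\le\bar\gamma^2$. Suppose that the states $0,\dots,k$ are $\delta$-regular. By \eqref{crude} and \eqref{lyap}, $\Phi_l=O(\Phi_0\bar\gamma^l)$ for $l\le k+1$. By Lemma \ref{bd}, state $k+1$ is then $O(\varepsilon+\|x^0-x^*\|+\sqrt{\Phi_0})$-regular. For fixed $B^0$, Lemma \ref{sub}(i) shows that $\Phi_0\to0$ as $x^0\to x^*$. So all states are $\delta$-regular if $\varepsilon$ and the neighborhood are small.

Consequently $s^k$, $p^k$ and $c_k$ tend to zero geometrically, or they vanish at the last state of a finite run. By \eqref{e1} and continuity, the limit satisfies (A1)--(A3) with the same active set.
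\end{proof}

\begin{rem}\label{frozen}
If $B$ is never updated, the proof of \eqref{energy} applies with $\gamma$ and $\tau$ replaced by $1$, and $q$ is bounded below. Local R-linear convergence then holds for all $\rho^*<1$, with $\varepsilon$ depending on $B$. The failures below are thus caused by the update.
\end{rem}

\subsection{Convergence to noncritical points above the threshold}\label{ss5}
Let $d\ge2$. We describe a region of states from which every run stalls. We use splittings in which $V$ has $d-1$ columns, and we put
\[
\nu=\max\{\|z\|_R:z\in T(x),\ \|z\|=1\},\qquad \psi=\nu+\|s\|+\frac{c}{\|s\|},\qquad h=\frac{\|s\|\,\|\Omega\|^{1/2}}{\|p\|}.
\]

\begin{lem}\label{trap}
Fix $L\ge1$ and a compact set $J\subset(\gamma^{1/2},\gamma^{1/4})\cap(1-\alpha,1)$. There is $\varepsilon>0$ such that the run from a state with $s\ne0$ stalls whenever $B$ has a splitting with the following properties.
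\begin{enumerate}[(a)]
\item $\|R\|\le L$, $\|V\|\le L$, and $\|\Pi Vv\|\ge\|v\|/L$ for all $v$.
\item $\theta(e)\in J$, where $e$ is a unit vector spanning the line $T\cap\ker V^T$.
\item The following quantities are less than $\varepsilon$:
\begin{equation}\label{small}
\|x-x^*\|,\quad \max_{\iota\ne0}\|H_\iota-\nabla^2\zeta_\iota(x^*)\|,\quad \|s\|/\|p\|,\quad g,\quad (\tr\Omega^{-1})^{1/2},\quad \psi,\quad h\psi .
\end{equation}
\end{enumerate}
Along this run, $B^ks^k$ has a nonzero limit and $\|B^k\|$ grows exponentially.
\end{lem}
\begin{proof}
Write $V^0$ for the initial $V$, and $\theta=\theta(e)$. Call a state with a splitting \emph{good} if $s\neq0$, $\|R\|\le2L$, $\|V-V^0\|\le\delta$, and the quantities \eqref{small} are at most $\delta$. We analyze one iteration from a good state, and choose $\varepsilon\ll\delta$ at the end. By (a), the $n\times(n-1)$ matrix $[V^0,G(x^*)]$ has singular values bounded away from zero, and so do all matrices within $O(\delta)$ of it.

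\emph{1. The current direction.} We have $Q=O(\|s\|^2)$, so the state is $O(\delta)$-near. Since $p=Rs+V\Omega u$, Lemma \ref{sub}(ii) and (a) give $\lambda_0\Omega u=O(\delta)$. Hence the state is $O(\delta)$-regular.

By Lemma \ref{sub}(iii), $s$ is within $O(\|s\|^2+c)$ of $T(x)$, and hence of $T(x_+)$. Also $\|V^Ts\|=fg\|s\|=O(\delta\|s\|)$. Therefore $s/\|s\|=\pm e+O(\delta)$. As $\min J>1-\alpha$, the number $e^TCe$ is bounded below by a positive constant. So Lemmas \ref{step} and \ref{split} apply, and $\sigma=O(\delta^2)$. Finally, using $\|p\|^2\le\|B\|t=O(\|\Omega\|t)$, we get
\begin{equation}\label{chi}
\chi g=\|s\|_R/\|s\|\le\nu+O(\|s\|+c/\|s\|)=O(\psi),\qquad \chi=O(h\psi).
\end{equation}

\emph{2. The next splitting.} Let $\Pi_+$ be the orthogonal projector onto $T(x_+)$. By \eqref{tilde} and \eqref{chi},
\[
\tilde V=V+O(\delta),\qquad \|s\|_{\tilde R}\le(\gamma+O(\delta))\|s\|_R,\qquad \|z\|_{\tilde R}=O(\psi\|z\|)\quad\text{for } z\in T(x_+).
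\]
Let $(R_+,V_+,\Omega_+)$ be the splitting given by Lemma \ref{split}(ii) for the bounded matrix $W=\Pi_+\tilde V(\tilde V^T\Pi_+\tilde V)^{-1}$. Its columns lie in $T(x_+)$, so $\|\tilde R^{1/2}W\|=O(\psi)$. Lemma \ref{split} now gives
\begin{gather}
\|R_+\|\le\|R\|+O(\chi+\psi),\qquad \|V_+-V\|=O(fg+\chi+\psi),\label{drift}\\
\tr\Omega_+^{-1}\le\tr\Omega^{-1}-f^2/K,\qquad \|\Omega_+\|\le(\gamma^{-1}+O(\delta))\|\Omega\|.\label{omega}
\end{gather}
On $T(x_+)$, the map $I-W\tilde V^T$ is the orthogonal projector onto a line. This line is spanned by $\tilde s=\Pi_+s-W\tilde V^T\Pi_+s$. Since $\tilde V^T\Pi_+s=O(\delta\|s\|)$, we have $\|\tilde s\|=(1+O(\delta))\|s\|$ and
\[
\|\tilde s\|_{\tilde R}\le\|s\|_{\tilde R}+O(\|s\|^2+c+\delta\psi\|s\|).
\]
Lemma \ref{split}(ii) gives $\nu_+\le\|\tilde s\|_{\tilde R}/\|\tilde s\|$, and therefore
\begin{equation}\label{nu}
\nu_+\le(\gamma+O(\delta))\nu+O(\|s\|+c/\|s\|).
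\end{equation}

\emph{3. The next direction.} By Lemma \ref{step}, $Q_+=O(\|s\|^2)$. The argument of part 1 shows that the next state is $O(\delta)$-regular. Put $\pi_+=\Omega_+u_+$ and $\pi'=\Omega_+V_+^Ts/\tau$. Since $\|s\|_{R_+}^2\le\gamma t$, we have $R_+s=O(\delta\|s\|)$, and \eqref{damp} gives $p=V_+\pi'+O(\delta\|s\|)$. Thus \eqref{rec} becomes
\begin{equation}\label{saddle}
(A+R_+)s_++V_+(\pi_+-\pi')+G_+(\mu_+-\mu)=Ms+O(\delta\|s\|).
\end{equation}
As $s_+=O(\|s\|)$, it follows that $\pi_+-\pi'$ and $\mu_+-\mu$ are $O(\|s\|)$.

Next, $G_+^Ts_+=O(\|s\|^2)$ and $\|V_+^Ts_+\|^2\le t_+\tr\Omega_+^{-1}=O(\delta^2\|s\|^2)$. So $s_+$ is within $O(\delta\|s\|)$ of a multiple of $s$. Multiplying \eqref{saddle} by $s$ gives $s^TAs_+=s^TMs+O(\delta\|s\|^2)$, which determines that multiple. We obtain
\begin{equation}\label{next}
s_+=\theta s+O(\delta\|s\|),\qquad p_+-p=O(\|s\|).
\end{equation}
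Finally,
\[
t_+=\|s_+\|_{R_+}^2+u_+^T\pi'+u_+^T(\pi_+-\pi')\le\sqrt{t_+}\,\big(\|s_+\|_{R_+}+\sqrt{\gamma t}/\tau+O(f_+\|s\|)\big).
\]
As in \eqref{chi}, $\|s_+\|_{R_+}=O(\psi_+\|s_+\|)$. Division by $\sqrt{t_+}\,\|s_+\|$ gives
\begin{equation}\label{g}
g_+\le(\sqrt\gamma/\theta+O(\delta))\,g+O(f_++\psi_+).
\end{equation}

\emph{4. Induction.} The numbers $\theta$, $\gamma/\theta$, $\sqrt\gamma/\theta$ and $\theta^2/\sqrt\gamma$ are less than one, uniformly for $\theta\in J$. Fix $\delta$ so small that this remains true after the $O(\delta)$ corrections above. Suppose that the states $0,\dots,k$ are good, and let $l\le k+1$.

By \eqref{next}, $\|s^l\|\le\bar\theta^l\|s^0\|$ with $\bar\theta=\theta+K\delta$, and
\[
\|p^l-p^0\|=O(\|s^0\|)=O(\varepsilon\|p^0\|).
\]
Since $c_+/\|s_+\|=O(\|s\|)$, inequality \eqref{nu} gives $\psi_l=O(\psi_0\bar\theta^l)$. With \eqref{omega}, this yields
\[
h_l\psi_l=O\big(\varepsilon\,(\theta^2/\sqrt\gamma+K\delta)^l\big).
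\]
Hence $\sum_{l\le k}(\chi_l+\psi_l)=O(\varepsilon)$. By \eqref{omega} and $f^2\le\tr\Omega^{-1}$, we have $\sum_{l\le k+1}f_l^2=O(\varepsilon^2)$. Then \eqref{g} gives $\sum_{l\le k+1}g_l^2=O(\varepsilon^2)$.

Summing \eqref{drift} and using Lemma \ref{bd}, we see that state $k+1$ has $\|R\|\le L+O(\varepsilon)$ and $\|V-V^0\|=O(\varepsilon)$, and that its quantities \eqref{small} are $O(\varepsilon)$. The constants do not depend on $k$. For small $\varepsilon$, all states are therefore good.

\emph{5. The limit.} It follows that $x^k\to\bar x$, $\vartheta_k=O(Q_k+c_k)\to0$, $V^k\to\bar V$, $\mu^k\to\bar\mu$ and $p^k\to\bar p\ne0$. Also $\|B^k\|\ge\|p^k\|/\|s^k\|$ grows exponentially. Since $R^ks^k\to0$, the vector $\bar p$ lies in the range of $\bar V$, and so it is not in the range of $G(\bar x)$. By \eqref{e1},
\[
\nabla\zeta_0(\bar x)=-G(\bar x)\bar\mu-\bar p .
\]
Thus the gradients $\nabla\zeta_\iota(\bar x)$, $\iota\in\cA$, are linearly independent and have a common descent direction. No pair outside $\cA$ is active at $\bar x$, so $\bar x$ is not critical.
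\end{proof}

To enter this region, we start at $x^0=x^*+rz$ and let $r\downarrow0$. Let $\hat c_\iota$ be the directional derivative of $c_\iota$ at $x^*$ along $z$. Define $\hat s^0$ by the nonsingular linear system
\begin{equation}\label{lin0}
\Pi\big((A+B^0)\hat s^0+(A-C)z\big)=0,\qquad \nabla\zeta_\iota(x^*)^T\hat s^0=\sum_{\iota'\in\cA}\lambda^*_{\iota'}\hat c_{\iota'}-\hat c_\iota\quad(\iota\in\cA\setminus\{0\}).
\end{equation}
For $z\in T$ we have $\hat c_\iota=0$ on $\cA$ and $c(x^0)=O(r^2)$. By (A3), the map $z\mapsto\hat s^0$ is then a bijection of $T$.

If $\alpha=1$ and $C\succ0$, we continue from $\hat B^0=B^0$ as long as $\hat s^k\ne0$. Let $\hat B^{k+1}$ be the update of $\hat B^k$ with the pair $(\hat s^k,-C\hat s^k)$, and define $\hat s^{k+1}$ by
\begin{equation}\label{link}
\hat s^{k+1}\in T,\qquad \Pi(A+\hat B^{k+1})\hat s^{k+1}=\Pi(C+\hat B^k)\hat s^k .
\end{equation}
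We call this sequence the \emph{linearized run}.

\begin{lem}\label{blow}
Fix $z$ and $B^0$, and take $x^0=x^*+rz$ and $H_\iota^0=\nabla^2\zeta_\iota(x^*)$ for $\iota\ne0$. Then $s^0/r\to\hat s^0$ as $r\downarrow0$. Suppose moreover that $\alpha=1$, $C\succ0$, $k\ge1$, and $\hat s^0,\dots,\hat s^{k-1}$ are nonzero. Then the first $k$ steps are unit steps for small $r$, and $s^k/r\to\hat s^k$, $B^k\to\hat B^k$, $c_k=O(r^2)$.
\end{lem}
\begin{proof}
Here constants may depend on $z$, $B^0$ and $k$. By Lemma \ref{sub}(i), the initial state is $O(\sqrt r)$-regular. Apply $\Pi$ to \eqref{e1} and use \eqref{e2}. This shows that $s^0/r$ solves \eqref{lin0} up to an error $o(1+\|s^0\|/r)$, so $s^0/r\to\hat s^0$.

The rest follows by induction. Lemma \ref{step} gives a unit step with $c_+$ and $Q_+$ of order $r^2$. By continuity of \eqref{bfgs}, $B_+$ converges, so the next state is $O(r)$-regular. Dividing \eqref{rec} by $r$ and applying $\Pi$ to its first equation gives \eqref{link} in the limit.
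\end{proof}

\begin{thm}\label{fail}
Let $d\ge2$, and suppose that some $e\in T\setminus\{0\}$ has $\rho(e)>0$ and $\gamma^{1/2}<\theta(e)<\gamma^{1/4}$. Take $H_\iota^0=\nabla^2\zeta_\iota(x^*)$ for $\iota\ne0$. Then there is $B^0\succ0$ such that every neighborhood of $x^*$ contains a point $x^0$ from which Algorithm \ref{algo} stalls. It still stalls after any sufficiently small change of $x^0$ and of all the initial matrices.
\end{thm}
\begin{proof}
Let $\|e\|=1$. Let the columns of $V$ be an orthonormal basis of $T\cap e^\perp$, and let $w$ be the first of them. For a large number $N$, put
\[
R=N^{-4}I,\qquad \Omega=N^4I,\qquad B^0=R+V\Omega V^T .
\]
Choose $z\in T$ with $\hat s^0=e+N^{-3}w$, and start at $x^*+rz$. We have $B^0\hat s^0=Nw+N^{-4}\hat s^0$ and $(\hat s^0)^TB^0\hat s^0=O(N^{-2})$. By Lemma \ref{blow}, the limits as $r\downarrow0$ satisfy
\[
\|s\|/\|p\|=O(N^{-1}),\qquad g=O(N^{-1}),\qquad \psi=N^{-2},\qquad h=O(N).
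\]
Fix $N$ large. Then Lemma \ref{trap}, with $L=2$ and $J=\{\theta(e)\}$, applies for all small $r$. Its hypotheses persist under small changes of the state, because $s$ depends continuously on the state and a change of $B^0$ can be absorbed in $R\succ0$.
\end{proof}

\begin{cor}\label{sharp}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item Let $\alpha=1$, $C\succ0$ and $\min\rho<\gamma^{1/4}$. The conclusion of Theorem \ref{conv} is true if $\rho^*<\sqrt\gamma$ and false if $\rho^*>\sqrt\gamma$.
\item Let $\alpha=1/2$, $\gamma=1/5$ and $|\cA|=m$. The conclusion of Theorem \ref{fail} holds whenever $0<\rho(e)<2\cdot5^{-1/4}-1=0.337\ldots$ for some $e\in T$.
\end{enumerate}
\end{cor}
\begin{proof}
In (i), the range of $\rho$ is an interval, and it meets $(\gamma^{1/2},\gamma^{1/4})$ if $\rho^*>\sqrt\gamma$. In (ii), $\theta(e)=(1+\rho(e))/2$ and $1/2>5^{-1/2}$.
\end{proof}

\subsection{Failure from most starting points}\label{ss6}
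The matrix $B^0$ in Theorem \ref{fail} is badly conditioned. We now show that the method can produce such matrices by itself. Call a direction $z$ \emph{generic} if $\hat s^0\ne0$ and the vectors $\Pi\hat B^1\hat s^1$ and $\Pi C\hat s^1$ are linearly independent.

\begin{thm}\label{dens}
Let $\alpha=1$, $C\succ0$ and $d=2$, and let $\rho(\cdot)$ be a constant $\rho\in(\gamma^{1/2},\gamma^{1/4})$. Fix $B^0\succ0$, and take $H_\iota^0=\nabla^2\zeta_\iota(x^*)$ for $\iota\ne0$.
\begin{enumerate}[(i)]
\item If $z$ is generic, the run from $x^*+rz$ stalls for all sufficiently small $r>0$.
\item If almost every $z$ is generic, the starting points of stalling runs fill a fraction of the ball $\|x-x^*\|\le r$ that tends to one as $r\downarrow0$.
\item If the quadratic forms $B^0$ and $C$ are not proportional on $T$, almost every $z$ is generic.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We study the linearized run for $k\ge1$ and omit the hats. Constants may now depend on $z$ and $B^0$.

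\emph{1. The run on $T$.} In this part, give $T$ the inner product $C$, with norm $|\cdot|$. Let $B$ denote the operator on $T$ that represents the restricted form, and put $p=Bs$. Since the steps lie in $T$, this operator is updated by \eqref{bfgs} with $y=-s$. With $s'=s/\tau$, equations \eqref{link} and \eqref{damp} give $(\rho^{-1}I+B_+)s_+=s+p=(I+B_+)s'$. Hence
\begin{equation}
s_+=\varphi(B_+)s',\qquad \varphi(b)=\frac{1+b}{\rho^{-1}+b}\in[\rho,1),\qquad b\,(1-\varphi(b))\le\rho^{-1}\qquad(b\ge0).
\end{equation}
It follows that $|s_+|\ge\rho|s|/\tau$ and $t_+\le\gamma t/\tau^2$. So $q=t/|s|^2$ satisfies $q_+\le(\gamma/\rho^2)q$ and decays geometrically. Since $1/\tau\le1+q$, we get $t_k=O(\gamma^k)$.

Let $\Delta=\min_{\omega\in\R}|(B-\omega I)s|$. Genericity says that $\Delta_1>0$. The identity $B_+s'=p-(\sigma/\tau)s$ gives $\min_\omega|(B_+-\omega I)s'|=\Delta$. Since $\varphi(B_+)$ commutes with $B_+$, we conclude that
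\begin{equation}\label{Delta}
\Delta_+\ge\rho\Delta,\qquad\text{and hence}\qquad |p^k|\ge\Delta_k\ge\rho^{k-1}\Delta_1 .
\end{equation}
In an eigenbasis of $B_+$ we find $|p_+-B_+s'|^2\le\gamma t/(\rho\tau^2)$. Also $|B_+s'-p|\le q|s|=\sqrt{qt}$. Therefore
\[
|p^{k+1}-p^k|=O(\gamma^{k/2})=O\big((\sqrt\gamma/\rho)^k|p^k|\big).
\]
Thus both $p^k$ and $\log|p^k|$ converge, so $p^k$ has a nonzero limit. Finally, $s_+=\rho(s+p-p_+)$ gives $s^k=O(\rho^k)$.

\emph{2. A bounded splitting.} Return to the full matrices and the Euclidean norm. By part 1, there is a unit vector $w\in T$ such that $w^Tp^k$ has a positive limit. Use the splitting
\begin{equation}\label{canon}
\Omega=w^TBw,\qquad V=Bw/\Omega,\qquad R=B-\Omega VV^T,
\end{equation}
for which $Rw=0$ and $w^TV=1$. Let $D_T$ be the determinant of the form $B$ on $T$. Each update multiplies it by $s^T\eta/t=\gamma$. Measuring $\nu$ on $T$, we have
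\[
\frac1\Omega\le\frac{t}{(w^Tp)^2},\qquad \nu^2=\frac{D_T}\Omega,\qquad \max\{h\nu,\chi\}\le\frac{\|s\|\sqrt{D_T}}{w^Tp}
\]
for large $k$. So $\|s\|/\|p\|$, $g$, $f$, $\chi$, $1/\Omega$, $\nu$ and $h\nu$ all tend to zero geometrically.

It remains to bound $X=\|R\|^{1/2}+\|V\|\ge1$. For large $k$, Lemma \ref{split}(i) gives $\|\tilde R\|^{1/2}+\|\tilde V\|\le(1+O(g+\chi))X$. Since $Rw=0$, it also gives $\|w\|_{\tilde R}=O(\chi g)$ and $w^T\tilde V=1+O(fg)$. Apply Lemma \ref{split}(ii) with $W=w/(w^T\tilde V)$. It returns $R'=R_+$ and $V'=(w^T\tilde V)V_+$, where $R_+,V_+$ are given by \eqref{canon}. Hence
\[
X_+\le(1+O(g+\chi))X,
\]
with a constant independent of $X$. So $X$ is bounded.

\emph{3. The actual run.} Fix $L>\sup_kX_k^2$ and $J=\{\rho\}$, and take $\varepsilon$ from Lemma \ref{trap}. Fix $k$ so large that $\|s\|/\|p\|$, $g$, $\Omega^{-1/2}$, $\nu$ and $h\nu$ are less than $\varepsilon$ in the linearized run. The splitting \eqref{canon} is continuous in $B$ and has $\|\Pi V\|\ge1$. By Lemmas \ref{blow} and \ref{bd}, state $k$ of the actual run satisfies the hypotheses of Lemma \ref{trap} for all small $r$.

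(ii) The starting points of stalling runs form a Borel set. Evaluate its indicator function at $x^*+rz$, integrate over $\|z\|\le1$, and use (i) and dominated convergence.

(iii) The space $\R^n$ is covered by finitely many polyhedral cones, each containing $T$, on which $\hat s^0$ is linear in $z$. On each cone, the determinant in $T$ of $\Pi\hat B^1\hat s^1$ and $\Pi C\hat s^1$ is a rational function of $z$, defined wherever $\hat s^0\ne0$. By hypothesis, some $z\in T$ has $\Delta_0>0$. For this $z$, the first inequality in \eqref{Delta} holds already at $k=0$, so $\Delta_1>0$. None of these rational functions is therefore identically zero.
\end{proof}

\subsection{Examples}\label{ss7}
In both examples, $\gamma=1/5$ and $\beta\in(0,1)$ is arbitrary.

\begin{example}[Two quadratic scenarios with identity initial matrices]
Let $n=3$, $m=1$, $U=\{0,1\}$ and
\[
\zeta(x,1)=x_3+\tfrac12\|x\|^2,\qquad \zeta(x,0)=-x_3-\tfrac14\big(\|x\|^2+x_1x_3\big).
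\]
Take $\alpha=1$, and let both initial matrices be $I$. At $x^*=0$ we have $\lambda^*=(\frac12,\frac12)$, $T=\{v:v_3=0\}$, $A=I$, $C\succ0$ and $\rho\equiv\frac12\in(5^{-1/2},5^{-1/4})$. System \eqref{lin0} reads $\hat s^0_3=-z_3$ and $2\Pi\hat s^0=-\Pi(I-C)z$, so $z\mapsto\hat s^0$ is a linear bijection of $\R^3$. As in the proof of Theorem \ref{dens}(iii), almost every $z$ is generic as soon as one is.

For $\hat s^0=(0,1,1)^T$ we get $t=2$, $a=1$, $\sigma=8/15$ and $\eta=(-2,3,3)^T/15$. In the coordinates $(x_1,x_2)$ of $T$,
\[
\hat B^1|_T=\frac1{90}\begin{pmatrix}94&-6\\-6&54\end{pmatrix},\qquad (I+\hat B^1|_T)\,\hat s^1=\frac14\begin{pmatrix}1\\6\end{pmatrix}.
\]
The matrix $\hat B^1|_T$ maps $(1,6)^T$ to $(58,318)^T/90$. So neither $(1,6)^T$ nor $\hat s^1$ is an eigenvector, and this $z$ is generic.

By Theorem \ref{dens}, a starting point drawn uniformly from a ball about the strict local minimizer $0$ leads to a noncritical limit with probability tending to one as the ball shrinks. Repeating the objective gives the same iterates for any $m$.
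\end{example}

\begin{example}[A bi-objective problem with one scenario]
Let $n\ge3$, let $v$ be a unit vector, and put
\[
F_1(x)=\tfrac12\|x-v\|^2,\qquad F_2(x)=-\tfrac12\|x\|^2 .
\]
Like test problem TP14 of Kumar et al.\ (2023), this problem pairs a convex and a concave quadratic. For every $l>1$, the point $x^*=lv$ is Pareto optimal by the triangle inequality. It satisfies (A1)--(A3) with $d=n-1$, $A=\frac l{l-1}I$, $C=I$ and $\rho\equiv1-1/l$.

With $\alpha=1$, Theorem \ref{conv} gives local convergence for $l<(5+\sqrt5)/4=1.809\ldots$, and Theorem \ref{fail} gives stalling runs for $1.809\ldots<l<3.018\ldots$\,. In the second range, for $n=3$, $H_1^0=I$ and almost every $B^0$, the stalling starts have density one at $x^*$. With $\alpha=1/2$, there are stalling runs arbitrarily near $lv$ for all $1<l<1.509\ldots$, however small $\rho$ is.
\end{example}

\section{Conclusions}\label{s4}
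We studied the quasi Newton method for $RC_1^*$ near a nondegenerate Pareto point with one concave scenario function. With unit trial steps, the curvature ratio that it tolerates is the square root of the damping constant. Below this threshold the method converges locally at a linear rate. Just above it, on every problem with $d\ge2$, an open set of runs converges to noncritical points while both stopping tests report success. No choice of $\gamma\in(0,1)$ removes the failure, whereas leaving the matrix of the concave function unchanged does (Remark \ref{frozen}).

We have not decided the case $\rho^*=\sqrt\gamma$, the case $d=1$ above the threshold, or the case in which every tangent ratio is at least $\gamma^{1/4}$. In the last case the curvature of the active manifold is no longer negligible in Lemma \ref{trap}. Convergence with an indefinite scenario Hessian, or with several nonconvex scenario functions, also remains open.

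\end{document}
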